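# Quantifiers over Signals Are Free in the ∃∀ Monadic Theory of the Reals, with an Application to Actions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove in ZFC that the monadic theory of the real order is decidable for sentences in negation normal form in which no existential quantifier over arbitrary sets lies in the scope of a universal one. Quantifiers over instants and over signals (sets with countable boundary) may occur anywhere and alternate without bound. Decidability is lost if the signals are replaced by any family containing all subsets of a copy of the rationals. We apply this to action theories over $(\mathbb R,<)$ with unary fluents and persistence by minimal change. Validity is decidable for formulas with positive box modalities and freely quantified action arguments. It is undecidable when a diamond may precede a box.

## 1 Introduction

An action theory says what each action brings about, and relies on a persistence principle to say that nothing else happens. When time is the real line, a fluent is a set of instants, and three difficulties meet.

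- Instants and schedules are arguments of actions, and one wants to quantify over them between one action and the next.
- Persistence compares a possible result with all other possible results, so it quantifies over sets of instants.
- The laws need not make a fluent a finite union of intervals, or even a Borel set.

For example, suppose that whenever a valve is opened, there is an instant at which starting a pump prevents an overflow. This has the form $\forall t\,[open(t)]\,\exists t'\,[pump(t')]\,\varphi$. Each modality hides two set quantifiers, and the quantifiers over instants stand between the modalities.

Schwind's logic $\mathcal Dal$ [11] was designed for such formulas. She notes that adding nonmonotonic "weak" frame laws requires a decidable part of the logic, but does not identify one. Over the reals there is a serious obstacle: the monadic theory of $(\mathbb R,<)$ is undecidable [12, 4]. The standard decidable fragments either restrict all set quantifiers to well-behaved sets [10, 8], or allow a single block of quantifiers over arbitrary sets [2].

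We prove decidability for a fragment that allows existential and then universal quantifiers over *arbitrary* sets, interleaved in any way with quantifiers over instants and signals. We also show that the scattered sets are the largest family closed under subsets that can be quantified freely in this way. The decidable fragment contains the validity problem for box formulas with persistence, provided fluents are unary and instants are compared only by order.

## 2 The monadic logic of real time

The language has variables $x,y,t,\dots$ for instants, $S,S',\dots$ for signals and $X,Y,\dots$ for sets. The atoms are $x<y$, $x=y$, $S(x)$ and $X(x)$. Formulas are built from atoms and negated atoms by $\wedge$, $\vee$ and quantifiers. We write $\neg\varphi$ for the result of pushing the negation down to the atoms.

**Quantifiers.** Variables and quantifiers for instants and signals are *light*. The letter $z$ denotes a light variable. The quantifiers $\exists X$ and $\forall X$ are *heavy*.

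**Classes of formulas.**

- An *E-formula* contains no $\forall X$.
- An *A-formula* contains no $\exists X$.
- An *EA-formula* contains no heavy $\exists$ in the scope of a heavy $\forall$.

Thus EA-formulas are obtained from A-formulas by $\wedge$, $\vee$, light quantifiers and $\exists X$. An example of an EA prefix is $\exists X\,\forall S\,\exists X'\,\forall t\,\exists S'\,\forall Y\,\exists t'\,\forall Y'$.

### 2.1 Semantical characterization

Instants are real numbers, and set variables range over all subsets of $\mathbb R$. A *signal* is a set $s\subseteq\mathbb R$ whose boundary $\partial s$ is countable. Signals include the finitely variable predicates, and also predicates whose changes accumulate as in Zeno's paradox. For an instant $s$ we put $\partial s=\{s\}$.

A set is *scattered* if it has no subset ordered like $\mathbb Q$. For sets of reals this means that the closure is countable. So the scattered sets are the signals with empty interior.

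Values for $X_1,\dots,X_n$ are given by a *labelling* $u:\mathbb R\to\{0,1\}^n$. We write $u\models\varphi[\sigma]$, where $\sigma$ assigns values to the free light variables.

### 2.2 Sketches and forcing rules

We approximate arbitrary labellings by objects of low Borel complexity.

**Definition 1.** A set is *tame* if it differs from a $G_\delta$ set by a countable set. A *sketch* $F$ assigns to each real $r$ a nonempty subset $F(r)$ of a finite set of labels, so that each $F_a=\{r:a\in F(r)\}$ is tame.

- A labelling $u$ *fits* $F$ if $u(r)\in F(r)$ for all $r$.
- It is *generic* for $F$ if, in addition, every Cantor set contained in any $F_a$ has a point labelled $a$.
- A sketch $G$ is a *variant* of $F$ if $G(r)\subseteq F(r)$ for all $r$, with equality outside a countable set.
- A sketch $F'$ with one more bit in its labels *projects onto* $F$ if $F'_{a0}\cup F'_{a1}=F_a$ for all $a$.

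We define two relations $\Vdash_1$ and $\Vdash_2$. Both treat $\wedge$ and $\vee$ as usual, and both obey the following rules.

- **[F1]** $F\Vdash\exists z\,\varphi[\sigma]$ iff $F\Vdash\varphi[\sigma,s]$ for some value $s$ of $z$.
- **[F2]** $F\Vdash\forall z\,\varphi[\sigma]$ iff $G\Vdash\varphi[\sigma,s]$ for every value $s$ and every $G$ obtained from $F$ by reducing $F(r)$ to a singleton at each $r\in\partial s$.
- **[F3]** $F\Vdash\exists X\,\varphi[\sigma]$ iff $F'\Vdash\varphi[\sigma]$ for some $F'$ projecting onto $F$.

The relation $\Vdash_1$ is defined on E-formulas. Its recursion starts from literals. A literal $X(x)$ or $\neg X(x)$ is forced if every label in $F(\sigma(x))$ makes it true. Any other literal is forced if it is true.

The relation $\Vdash_2$ is defined on EA-formulas. Its recursion starts from A-formulas $\psi$, for which it uses only this rule:

- **[F4]** $F\Vdash_2\psi[\sigma]$ iff no variant $G$ of $F$ satisfies $G\Vdash_1\neg\psi[\sigma]$.

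### 2.3 Soundness, completeness, decidability

Let $\mathbf 1$ be the sketch with a single label, which corresponds to having no free set variables.

**Theorem 1.** *An EA-sentence $\varphi$ is true in $(\mathbb R,<)$ if and only if $\mathbf 1\Vdash_2\varphi$.*

The forcing rules can be expressed with quantifiers over $F_\sigma$ sets, so Rabin's theorem applies to them.

**Theorem 2.** *Truth of EA-sentences in $(\mathbb R,<)$ is decidable.*

One cannot simply restrict the quantifiers of $\varphi$ to $F_\sigma$ or Borel sets. The existence of a Bernstein set is a true EA-sentence, and it becomes false under either restriction.

**Theorem 3.** *Let $\mathcal J$ be a family of sets of reals containing all subsets of some non-scattered set. Truth is undecidable for sentences $\exists X_1\dots\exists X_n\,\varphi$ in which the $X_i$ range over all sets and $\varphi$ quantifies only over instants and members of $\mathcal J$.*

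Hence Theorem 2 holds with scattered sets in place of signals, and fails for every family closed under subsets that has a non-scattered member. All proofs are in ZFC and are given in the appendix.

## 3 Temporal Action Theories

As in $\mathcal Dal$, a state interprets each fluent along the whole time axis, and actions take arguments. Our fluents $P_1,\dots,P_m$ are unary, and arguments are instants or signals. An action starting at $t$ with duration $d$ is written $a(t,e)$, where $e$ stands for $t+d$. Addition itself is not in the language.

A formula is *basic* if it is built from $<$, $=$, fluents and light variables, using connectives and light quantifiers.

**Definition 2.** An *action theory* consists of a basic sentence, called the static law, and finitely many action laws
$$\forall\bar x\,\big(\pi(\bar z,\bar x)\to[a(\bar z)]\,\rho(\bar z,\bar x)\big),\qquad \pi,\rho\text{ basic}.$$

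- A *state* is a tuple of $m$ arbitrary sets of reals satisfying the static law.
- A state $w'$ is a *candidate* for $a(\bar s)$ at $w$ if, for every law of $a$ and all $\bar x$, the truth of $\pi(\bar s,\bar x)$ in $w$ implies that of $\rho(\bar s,\bar x)$ in $w'$.
- The *change* $\Delta(w,w')$ is the set of pairs $(i,r)$ such that $w$ and $w'$ disagree on $P_i(r)$.
- A *successor* is a candidate whose change is minimal under inclusion among the candidates.

The operator $[a(\bar z)]$ ranges over successors, $\langle a(\bar z)\rangle$ is its dual, and $\Box$ ranges over all states. A formula is *valid* in the theory if it holds in all states under all assignments.

A successor obeys a maximal set of the weak frame laws $P_i(r)\to[a]P_i(r)$ and $\neg P_i(r)\to[a]\neg P_i(r)$. This is Winslett's minimal change semantics [13], applied at every instant.

A *box formula* is built from basic formulas by $\wedge$, $\vee$, light quantifiers of both kinds, $[a(\bar z)]$ and $\Box$. Implications with a basic antecedent are therefore allowed.

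**Theorem 4.**

1. *It is decidable whether a given box formula is valid in a given action theory. If the free variables are instants $t_1,\dots,t_n$, one can compute a Boolean combination of comparisons $t_i<t_j$ that defines exactly the values for which the formula holds in all states.*
2. *Validity in a given action theory is undecidable for formulas $\alpha\to\langle a\rangle[b]\beta$ with $\alpha,\beta$ basic.*

## 4 Example

We take Lewis's story [7], also treated in [11], in which Suzy and Billy throw stones at a bottle. The action $T_p(t,e)$ means that person $p\in\{s,b\}$ throws at $t$ a stone due to arrive at $e$. The fluent $H_p$ records a hit by $p$, and $B$ says that the bottle is broken. Write $H(x)$ for $H_s(x)\vee H_b(x)$. The laws are:

$$
\begin{array}{ll}
(1)&\forall x\,\big(B(x)\leftrightarrow\exists y\,(y<x\wedge H(y))\big)\\
(2)&\forall x\,\big(H(x)\to\neg B(x)\big)\\
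(3)&\neg B(e)\to[T_p(t,e)]\,H_p(e)
\end{array}
$$

By the static laws (1) and (2), all hits in a state occur at one instant. Let $\alpha$ say that there are no hits. From that state, $T_s(t,e)$ has one successor, with $H_s=\{e\}$ and $H_b=\emptyset$. For a subsequent $T_b(t',e')$ there are three cases.

1. If $e<e'$, the precondition of (3) fails and nothing changes.
2. If $e=e'$, Billy's hit is added and Suzy's persists.
3. If $e'<e$, Billy's hit is added, and the static laws remove Suzy's.

So for $\alpha\to[T_s(t,e)][T_b(t',e')]H_s(e)$, Theorem 4 returns the constraint $e\le e'$.

The theorem also covers strategies. The box formula
$$\alpha\to\forall t\,\forall e\,\Big(t<e\to[T_s(t,e)]\,\exists t'\,\exists e'\,\big(t<t'<e'\wedge[T_b(t',e')]\,\neg H_s(e)\big)\Big)$$
says that Billy can always throw later and still preempt Suzy. It is valid, by density and case 3. Any finite number of such rounds stays within the decidable class.

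## 5 Conclusion and Related Work

Rabin [10] proved the monadic theory of the reals decidable when all sets are $F_\sigma$. This covers sentences with light quantifiers only. Manthe [8] extended decidability to Borel sets. For arbitrary sets, Burgess and Gurevich [2] decided the universal fragment. Shelah [12] proved the full theory undecidable under the continuum hypothesis, and Gurevich and Shelah [4] removed that hypothesis. Closing a monadic class under first-order quantifiers was studied on finite structures by Ajtai, Fagin and Stockmeyer [1].

Our proofs use the condensation and composition methods of [6, 12]. The kinds of Section A.3 resemble Manthe's coarse types, which also record nested Cantor sets, but they are used here for sets with no regularity property. Theorem 3 builds on the idea of [12, 4] of coding relations by the Cantor sets that avoid one fixed set. Theorem 4(2) uses the saturation technique familiar from Eiter and Gottlob [3].

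For actions in real time, Hofmann, Schupp and Lakemeyer [5] obtain decidable reachability in finite-domain situation calculus with clocks. Our result concerns a different problem: formulas have finite modal depth, but states are arbitrary histories and their change is nonmonotonic.

We have shown that one alternation of quantifiers over arbitrary sets of reals can be combined with unrestricted quantification over signals. We have not treated a further heavy alternation. It is needed for positive occurrences of $\langle a\rangle\top$, which asserts that a minimal candidate exists.

## A Appendix: Proofs of the theorems

### A.1 Preliminaries

A *line* is an order isomorphic to $\mathbb R$. A labelled line has finitely many labels. Intervals are nonempty and open unless written with square brackets. A *portion* of a closed set is a nonempty intersection with an interval. A *Cantor set* is a nonempty compact nowhere dense set without isolated points. Every uncountable Borel set contains one. We put $\mathfrak c=2^{\aleph_0}$.

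A set is a signal iff its boundary contains no Cantor set. So our formulas translate into ordinary monadic formulas, with free light variables treated as further labels. Write $f\equiv_k g$ if two labelled orders satisfy the same ordinary monadic sentences of quantifier rank at most $k$. We use three known facts.

- **Composition** [12, §2]. For a fixed set of labels, $\equiv_k$ has finitely many classes. Replacing the summands of an ordered sum by $\equiv_k$-equivalent ones preserves its class.
- **Additive colourings** [12, Theorem 1.3]. Colour the pairs $x<y$ of a dense order with finitely many colours, so that the colours of $(x,y)$ and $(y,z)$ determine that of $(x,z)$. Then some interval has a dense subset whose pairs all have one colour.
- **Rabin's theorem** [10, Theorem 2.9]. The monadic theory of $(\mathbb R,<)$ with set quantifiers restricted to $F_\sigma$ sets is decidable.

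A closed set $C$ *divides* an interval $J$ if the closures of the components of $J\setminus C$ are pairwise disjoint compact subsets of $J$. These closures are the *long blocks*. The other points of $J$ are the *short blocks*. Only countably many blocks are long. The blocks form a dense, Dedekind complete, separable order without endpoints, hence a line.

For a labelling $f$, the *quotient* $f/(C,J)$ keeps the labels of the short blocks. It gives a long block $[x,y]$ the new *long label* $\langle f(x),f(y)\rangle$.

If a closed set has no isolated points, then all but countably many of its points are limits of it from both sides. It divides the interval between any two such points.

### A.2 Hulls

Let $M$ be a countable elementary submodel of the structure of sets of hereditary size less than $\theta$, for a large regular $\theta$. Every countable set belonging to $M$ is a subset of $M$. We identify lines in $M$ with real intervals by isomorphisms in $M$.

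**Definition 3.** The *hull* $H_f$ of a labelled line $f\in M$ is defined as follows. If $r\in M$, then $H_f(r)=\{f(r)\}$. If $r\notin M$, then $a\in H_f(r)$ iff every closed set in $M$ that contains $r$ has uncountably many points labelled $a$.

**Lemma 1.**

1. *$H_f$ is a sketch and $f$ fits it. The value $H_f(r)$ is unchanged if $f$ is restricted to a rational interval around $r$.*
2. *If $f'\in M$ expands $f$ by one set, then $H_{f'}$ projects onto $H_f$.*
3. *Let $C$ divide $J$, with $(C,J)\in M$. If $g\in M$ labels the blocks and agrees with $f$ on the short ones, then $H_g=H_f$ at all short blocks.*

*Proof.* 1. If a closed set in $M$ has countably many $a$-points, these all lie in $M$. Hence $f(r)\in H_f(r)$. Up to points of $M$, the complement of $(H_f)_a$ is a countable union of closed sets, so $(H_f)_a$ is tame. For the last assertion, intersect closed sets with a compact rational neighbourhood of $r$.

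2. Suppose that one closed set has countably many $a0$-points and another has countably many $a1$-points. Then their intersection has countably many $a$-points. The other inclusion is immediate.

3. The quotient map is continuous. It sends compact subsets of $C\cap J$ to compact sets of blocks, and the preimage in $C$ of a compact set of blocks is compact. Both operations stay within $M$, and they preserve the $a$-points up to a countable set. q.e.d.

**Lemma 2.** *Let $C_0\in M$ be closed. Let $\mathcal G\in M$ be a set of pairs $(C,J)$, with $J$ an interval meeting $C$, in which every nonempty closed $C\subseteq C_0$ occurs. Then $C_0$ is covered by a well-ordered sequence of intervals $J_\alpha$ such that*
$$(C_\alpha,J_\alpha)\in\mathcal G\cap M,\qquad\text{where } C_\alpha=C_0\setminus\bigcup_{\beta<\alpha}J_\beta .$$
*In particular, every point of $C_0$ lies in some $C_\alpha\cap J_\alpha$.*

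*Proof.* Choose the $J_\alpha$ recursively until $C_\alpha$ is empty. A strictly decreasing well-ordered sequence of closed sets is countable. By elementarity such a sequence exists in $M$, and then its terms belong to $M$. q.e.d.

**Lemma 3.** *Let $f\in M$ be a labelled line and $a\in H_f(r)$. Changing the label of $r$ to $a$ preserves the $\equiv_k$-class of $f$.*

*Proof.* We may assume $r\notin M$. For a point $s$, let $\tau(s)$ be the pair of classes of $f$ to the left and to the right of $s$.

We claim that every nonempty closed set $C$ has a portion that is a singleton, or on which $\tau$ is constant outside a countable set. Suppose $C$ has no isolated point. Its two-sided limit points form a dense order. Colour a pair $x<y$ of them by the class of $f$ on $[x,y)$. This colouring is additive, so there is a somewhere dense set $D$ of a single colour $e$.

Take $d<d'$ in $D$. Every two-sided limit point $s\in(d,d')$ is approached by $D$ from both sides. So $[d,s)$ is an $\omega$-sum, and $(s,d')$ a reversed $\omega$-sum, of orders of class $e$. Thus $\tau(s)$ does not depend on $s$, which proves the claim.

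By Lemma 2, $r$ lies in such a portion belonging to $M$. Since $r\notin M$, the portion is not a singleton and $r$ is not among the countably many exceptions. Since $a\in H_f(r)$, the portion has uncountably many $a$-points. One of them, $s$, satisfies $\tau(s)=\tau(r)$. Composition gives the result. q.e.d.

### A.3 Homogeneous lines

A label is *thick* in $f$ if it occurs uncountably often.

**Definition 4.** We define homogeneous lines and their kinds by recursion on the number of thick labels. For an interval $I$, let $\mathcal K_f(I)$ be the set of kinds of the homogeneous quotients $f/(C,J)$, with $J\subseteq I$, that have fewer thick labels than $f$. The line $f$ is *homogeneous* if

- every label that occurs is dense,
- every thick label occurs uncountably often in every interval, and
- $\mathcal K_f(I)$ does not depend on $I$.

Its *kind* consists of the set of labels that occur, the set of thick labels, and the set $\mathcal K_f(I)$.

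By induction on the number of thick labels, there are finitely many kinds over any finite set of labels. Every labelled line therefore has a homogeneous interval: shrink to satisfy the first two conditions, and then make $\mathcal K_f(I)$ minimal. Intervals of a homogeneous line are homogeneous of the same kind.

The next lemma is the main step. It says that countably many choices from the hull can be realized at once by an isomorphism.

**Lemma 4.** *Let $f\in M$ and $f^*$ be homogeneous lines of the same kind. Let $D$ be a countable set of points of $f$, and choose $d(r)\in H_f(r)$ for each $r\in D$. Then there is an order isomorphism $h$ from the first line onto the second such that $f^*\circ h$ fits $H_f$ and agrees with $d$ on $D$.*

*Proof.* We use induction on the size of the set $T$ of thick labels. For a Cantor set $K$ put $f_K=f/(K,(\min K,\max K))$. Call $K$ a *piece* if

- $f_K$ is homogeneous and has fewer thick labels than $f$,
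- $f(\min K)$ is the second entry of some long label of $f_K$, and
- $f(\max K)$ is the first entry of some long label of $f_K$.

If $K\in M$ is a piece and $p,q\notin K$ are rational, then $K\cap[p,q]$ is empty or is a piece in $M$. Consequently, $K$ minus any closed set is a countable disjoint union of pieces in $M$.

*Step 1: if $r\notin M$ and $H_f(r)\ne T$, then $r$ lies in a piece belonging to $M$.*

We have $H_f(r)\subseteq T$. So $r$ lies in a closed $C_0\in M$ on which some thick label is countable. By homogeneity, $C_0$ is nowhere dense.

Every nonempty closed $C\subseteq C_0$ has a portion that is a singleton or a piece. Indeed, if $C$ has no isolated point, form a quotient by $C$ and pass to a homogeneous interval of it. Long blocks are dense there, and the part of $C$ between two of them, including the two facing endpoints, is a piece. Now apply Lemma 2.

*Step 2: making the pieces disjoint.*

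List all pieces and all singletons belonging to $M$ as $A_0,A_1,\dots$. Arrange that, for every label of $f$ and every rational interval, some $A_n$ is a point of that interval which has that label and lies outside $A_0\cup\dots\cup A_{n-1}$. This is possible because labels are dense and these finite unions are closed and nowhere dense.

Split each $A_n\setminus(A_0\cup\dots\cup A_{n-1})$ into disjoint pieces in $M$, unless it is empty or a singleton. Add the points of $D$ that remain uncovered. We obtain a countable disjoint family $\mathcal A$ of pieces and singletons with two properties:

- each label of $f$ occurs densely among the singletons of $\mathcal A$ that belong to $M$;
- every point $r$ outside $\bigcup\mathcal A$ satisfies $H_f(r)=T$ and $r\notin D$.

*Step 3: back and forth.*

At each stage, $h$ is an order isomorphism from a finite union of members of $\mathcal A$ onto a compact set, and it meets the requirements on its domain. The complementary intervals of domain and range correspond to each other.

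Going forth, take the next unused member of $\mathcal A$. By compactness it splits into finitely many singletons or pieces in $M$, lying in distinct complementary intervals of the domain. We map each of them into the corresponding interval $I^*$.

A singleton is sent to any point of $I^*$ with the required label.

For a piece $K$, the kind of $f_K$ belongs to $\mathcal K_{f^*}(I^*)$. Take a quotient of that kind inside $I^*$. Choose long blocks $\beta<\beta'$ of it with
$$f^*(\max\beta)=f(\min K),\qquad f^*(\min\beta')=f(\max K).$$
Apply the induction hypothesis to $f_K$ and the line of blocks between $\beta$ and $\beta'$. Keep the prescriptions $d$ at the short blocks, as Lemma 1(3) permits.

The long blocks of $f_K$ belong to $M$, so they are sent to long blocks with the same labels. The hull at a short block contains no long label, so short blocks are sent to short blocks. Send $\min K$ to $\max\beta$ and $\max K$ to $\min\beta'$. We obtain an order isomorphism from $K$ onto a compact subset of $I^*$, and it meets the requirements by Lemma 1(3).

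Going back, we use a fixed countable dense set in the second line that contains all points whose labels are not thick. If its next point is outside the range, match it with a singleton of $\mathcal A$ that belongs to $M$, has the same label, and lies in the corresponding interval.

In the limit, domain and range are dense, so $h$ extends to an isomorphism of the lines. A point outside $\bigcup\mathcal A$ is sent to a point with a label in $T$, as required. q.e.d.

### A.4 Realizing a variant of the hull

**Lemma 5.** *Let $f\in M$ label an interval $I$, and let $\emptyset\ne G(r)\subseteq H_f(r)$ for all $r\in I$. Assume one of the following:*

- *(a) $f(r)\in G(r)$ outside a countable closed set;*
- *(b) $G(r)=H_f(r)$ outside a countable set.*

*Then for every $k$ there is a labelling $f'\equiv_k f$ of $I$ with $f'(r)\in G(r)$ for all $r$.*

*Proof.* Call a subinterval *good* if the conclusion holds for it. Call a point *fine* if all rational intervals in some neighbourhood of it are good. Let $B$ be the closed set of points that are not fine. Note that $G(r)=\{f(r)\}$ for $r\in M$.

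An interval disjoint from $B$ is good. To see this, use compactness to cut it into good intervals by a $\mathbb Z$-indexed sequence of rationals, and apply composition. So it suffices to prove $B=\emptyset$.

The set $B$ has no isolated point $r$. Otherwise, for nearby rationals $p<r<q$, the intervals $(p,r)$ and $(r,q)$ would be good. Giving $r$ any label from $G(r)$ would then show that $(p,q)$ is good, by Lemma 3. So $r$ would be fine.

In case (a), $B$ is countable, closed and without isolated points. Hence it is empty.

In case (b), apply Lemma 2 to $C_0=I$ and the pairs $(C,J)$ of the following two sorts:

- $C\cap J$ is a singleton;
- $C$ divides $J$, and the line $g$ is homogeneous, where $g$ is $f/(C,J)$ with the $\equiv_k$-class of the interior of each long block added to its label.

Every nonempty closed set occurs in such a pair, since every labelled line has a homogeneous interval. Suppose $B\neq\emptyset$, and let $\alpha$ be least such that $J_\alpha$ meets $B$. Then $B\subseteq C_\alpha$. Since $B$ has no isolated point, the pair $(C_\alpha,J_\alpha)$ is of the second sort. All intervals inside its long blocks are good.

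Let $p<q$ be rationals in different blocks of $J_\alpha$, and let $L$ be the line of blocks strictly between those two blocks. The restriction of $g$ to $L$ is homogeneous and belongs to $M$. At each of the countably many short blocks $r$ with $G(r)\ne H_f(r)$, choose $d(r)\in G(r)$.

Apply Lemma 4 with this restriction as both source and target. By Lemma 1(3), we obtain an automorphism $h$ of $L$ such that $g(h(r))\in G(r)$ at all short blocks, and $g\circ h=g$ at all long blocks.

Define $f'$ on $(p,q)$ as follows:

- at short blocks of $L$, use $g\circ h$;
- at endpoints of long blocks, which belong to $M$, use $f$;
- on the remaining intervals, use labellings that witness their goodness.

On $\bigcup L$, both $f$ and $f'$ are ordered sums of blocks. The classes of the summands are specified by $g$ and by $g\circ h$ respectively, and these two labelled lines are isomorphic. So $f'\equiv_k f$ on $\bigcup L$, and hence on $(p,q)$.

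Thus every point of $J_\alpha$ is fine, a contradiction. q.e.d.

### A.5 Soundness and completeness

**Lemma 6.**

1. *If $F\Vdash_1\varphi[\sigma]$ and $u$ fits $F$, then $u\models\varphi[\sigma]$.*
2. *If $u$ is generic for $F$ and $F'$ projects onto $F$, then some expansion of $u$ is generic for $F'$.*

*Proof.* 1. Use induction on $\varphi$. In [F2], reduce $F(r)$ to $\{u(r)\}$. In [F3], choose at each point a bit that makes the expansion fit $F'$.

2. A Cantor set contained in $F_a$ contains $\mathfrak c$ disjoint Cantor sets, hence $\mathfrak c$ points labelled $a$. There are at most $\mathfrak c$ triples $(C,a,i)$ with $C$ a Cantor subset of $F'_{ai}$. By transfinite recursion, choose for each triple an unused $a$-point of $C$ and give it the bit $i$. Give the other points any bit allowed by $F'$. q.e.d.

Call a pair $(u,Z)$ *local* if $Z\subseteq\mathbb R$ is countable and closed, and $M$ contains the restriction of $u$ to every bounded rational interval whose closure misses $Z$.

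Its hull $H_{u,Z}$ is $\{u(r)\}$ for $r\in Z$, and elsewhere is given by the hulls of these restrictions. It is a sketch, since countably many such intervals cover $\mathbb R\setminus Z$. Write $\partial\sigma$ for the union of the sets $\partial s$ over the values $s$ of $\sigma$.

**Lemma 7.** *Let $(u,Z)$ be local, $\partial\sigma\subseteq Z$ and $u\models\varphi[\sigma]$. If $\varphi$ is an E-formula, then $H_{u,Z}\Vdash_1\varphi[\sigma]$. If $\varphi$ is an EA-formula, then $H_{u,Z}\Vdash_2\varphi[\sigma]$.*

*Proof.* Cut each component of $\mathbb R\setminus Z$ into *cells* by a $\mathbb Z$-indexed sequence of rationals. On each cell, $u$ belongs to $M$ and the signals of $\sigma$ are constant. Outside the cells, $H_{u,Z}(r)=\{u(r)\}$.

Take $k$ large enough for $\varphi$ and its subformulas. By composition, truth is preserved when the labelling of each cell is replaced by a $\equiv_k$-equivalent one. We prove both assertions by induction. Literals and connectives are immediate.

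*The case $\exists X$.* Take a witness $X$. On each cell, elementarity gives a set in $M$ that yields, together with $u$, the same class as $X$ does. Making these replacements, we get a witness $X'$ such that $((u,X'),Z)$ is local. Its hull projects onto $H_{u,Z}$ by Lemma 1(2). The induction hypothesis and [F3] apply.

*The case $\exists z$.* Replace a witness cell by cell in the same way, using signals or instants as appropriate. The new witness $s$ satisfies $\partial s\subseteq Z\cup M$. For $Z'=Z\cup\partial s$ we therefore have $H_{u,Z'}=H_{u,Z}$. Apply the induction hypothesis to $(u,Z')$.

*The case $\forall z\,\chi$.* Let $s$ and $G$ be as in [F2]. Let $u'$ take the values prescribed by $G$ on $\partial s$ and agree with $u$ elsewhere. Lemma 5(a), applied to the singletons $\{u'(r)\}$, gives $u'\equiv_k u$ on every cell. Outside the cells, $u'=u$.

Hence $u'\models\forall z\,\chi[\sigma]$, and in particular $u'\models\chi[\sigma,s]$. The pair $(u',Z\cup\partial s)$ is local and its hull is $G$. So $G$ forces $\chi[\sigma,s]$ by induction.

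*The case of an A-formula $\psi$, for $\Vdash_2$.* Suppose a variant $G$ of $H_{u,Z}$ satisfies $G\Vdash_1\neg\psi[\sigma]$. Applying Lemma 5(b) to each cell, we obtain a labelling $u'$ that fits $G$ and still satisfies $\psi[\sigma]$. This contradicts Lemma 6(1). q.e.d.

**Lemma 8.** *If $F\Vdash_2\varphi[\sigma]$ and $u$ is generic for $F$, then $u\models\varphi[\sigma]$.*

*Proof.* The induction steps are as in Lemma 6(1). For [F2], reducing $F(r)$ to $\{u(r)\}$ preserves genericity. For [F3], use Lemma 6(2).

It remains to treat an A-formula $\psi$. Suppose $u\models\neg\psi[\sigma]$. Choose $M$ containing $u$, $F$ and $\sigma$. Then $\partial\sigma\subseteq M$, and Lemma 7 gives $H_u\Vdash_1\neg\psi[\sigma]$. We show that $H_u$ is a variant of $F$, contrary to [F4].

For $r\in M$ we have $H_u(r)=\{u(r)\}\subseteq F(r)$. Now let $r\notin M$ and $a\notin F(r)$. Within $M$, write the complement of $F_a$ as $(\bigcup_n C_n)\mathbin\triangle N$, with each $C_n$ closed and $N$ countable. Then $r$ lies in some $C_n$, and all $a$-points of $C_n$ lie in $N$. So $a\notin H_u(r)$. Thus $H_u(r)\subseteq F(r)$ everywhere.

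Finally, $F_a\setminus(H_u)_a$ is a Borel set with no $a$-point. By genericity it contains no Cantor set, so it is countable. q.e.d.

*Proof of Theorem 1.* The constant labelling is generic for $\mathbf 1$, and its hull is $\mathbf 1$. Apply Lemmas 7 and 8. q.e.d.

*Proof of Theorem 2.* We express forcing in the logic of Rabin's theorem.

- The countable sets are the $F_\sigma$ sets containing no Cantor set.
- The signals are the $F_\sigma$ sets with countable boundary.
- A tame set is coded by an $F_\sigma$ set and a countable set.
- A sketch is a finite tuple of tame sets covering $\mathbb R$.

So the rules [F1]–[F4] effectively turn "$\mathbf 1\Vdash_2\varphi$" into a sentence of that decidable logic. Theorem 1 completes the proof. q.e.d.

### A.6 Undecidability

Let $X_0,X_1,X_2\subseteq\mathbb Q$ and $W\subseteq\mathbb R\setminus\mathbb Q$. A *$W$-link* for $(X_0,X_1,X_2)$ is a nonempty $Y\subseteq\mathbb Q$ whose closure misses $W$, and in which each of the following sets is dense:

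- the points of $Y\cap X_0$ that are limits of $Y$ from the left;
- the points of $Y\cap X_1$ that are limits of $Y$ from the right;
- the set $Y\cap X_2$.

**Lemma 9.** *Let $\mathcal T$ be a set of triples $\tau=(X_0,X_1,X_2)$ of subsets of $\mathbb Q$, where the three sets of each triple are dense in a common interval. There are closed sets $K_\tau$ and a set $W\subseteq\mathbb R\setminus\mathbb Q$ such that:*

1. *a rational limit of $K_\tau$ from the left lies in $X_0$, and one from the right lies in $X_1\cup X_2$;*
2. *every $\tau\in\mathcal T$ has a $W$-link;*
3. *every nonempty closed set without isolated points that misses $W$ has a portion contained in some $K_\tau$.*

*Proof.* Enumerate the finite binary strings without repetition as $s_0,s_1,\dots$. Two points whose distance lies in $(2^{-n-1},2^{-n})$ have *code* $s_n$. Assign distinct infinite binary sequences $\xi_\tau$ to the triples.

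*The sets $K_\tau$.* For binary strings $\nu$ we choose points $x_\nu$ and compact neighbourhoods $I_\nu$ of them, all inside the common interval. Each $I_\nu$ is a closed interval. Take $x_\emptyset\in X_0$, and put $x_{\nu0}=x_\nu$.

Choose $x_{\nu1}\in X_{|\nu|\bmod3}$ in the interior of $I_\nu$, so that the code of $x_\nu,x_{\nu1}$ is a prefix of $\xi_\tau$. Put it to the left of $x_\nu$ if $x_\nu$ was chosen as a member of $X_0$, and to the right otherwise.

Choose disjoint $I_{\nu0},I_{\nu1}\subseteq I_\nu$ of length below $2^{-|\nu|}$, so small that all pairs between them have this code. Let each $I_{\nu i}$ omit the $|\nu|$-th rational, unless that rational is $x_{\nu i}$.

Let $K_\tau$ be the resulting Cantor set. Its rational points are the $x_\nu$, and each is approached only from its designated side. This gives (1). Every pair in $K_\tau$ has a code that is a prefix of $\xi_\tau$.

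Let $B\subseteq\mathbb N$ meet each residue class modulo 3 infinitely. Let $Y_{\tau,B}$ consist of the $x_\nu$ for which $\nu$ has ones only at positions in $B$. This set satisfies the three density conditions of a link. There are $\mathfrak c$ pairwise almost disjoint such sets $B$, and the closures of the corresponding $Y_{\tau,B}$ meet only in rationals.

*Claim.* Let $C$ be nonempty, closed and without isolated points, and suppose that no $K_\tau$ contains a portion of $C$. Then some Cantor set $P\subseteq C$ meets every $K_\tau$ in a countable set.

Call a string $t$ *dense* in a portion of $C$ if every subportion contains a pair whose code extends $t$. The empty string is dense. If $t$ is dense in $Q$ and $m\ge|t|$, then some extension of $t$ of length $m$ is dense in a subportion of $Q$. This holds because there are finitely many such extensions, and close pairs have long codes.

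We construct portions $Q_\nu$, with diameters tending to zero, and strings $t_\nu$ dense in $Q_\nu$. The portions $Q_{\nu0}$ and $Q_{\nu1}$ have disjoint closures inside $Q_\nu$, and all pairs between them have codes extending $t_\nu$. They are found by taking small neighbourhoods of one such pair. The strings are chosen according to two cases.

*Case 1.* Some $t$ is dense in a portion $Q$, and its extensions that are dense in subportions of $Q$ are pairwise comparable. These extensions are then prefixes of one infinite sequence $\xi$, and every prefix of $\xi$ is dense in $Q$. At most one $\tau$ has $\xi_\tau=\xi$. Choose $Q_\emptyset\subseteq Q$ disjoint from that $K_\tau$, and let $t_\nu$ be the prefix of $\xi$ of length $|\nu|$.

*Case 2.* Otherwise, we make $t_{\nu0}$ and $t_{\nu1}$ incomparable extensions of $t_\nu$. Two incomparable extensions are dense in subportions of $Q_{\nu0}$. An extension longer than both is dense in a subportion of $Q_{\nu1}$, and it is incomparable with one of the two. Shrink the portions accordingly.

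Let $P$ be the resulting Cantor set. If $K_\tau$ meets both $Q_{\nu0}$ and $Q_{\nu1}$, then $t_\nu$ is a prefix of $\xi_\tau$. In Case 1 this happens for finitely many $\nu$. In Case 2 all such $\nu$ lie on one branch. Either way $K_\tau\cap P$ is countable, which proves the claim.

*The set $W$.* Treat the triples, and the closed sets of the claim, in a recursion of length at most $\mathfrak c$.

- For a closed set, put into $W$ an irrational point of its $P$ that lies outside the $K_\tau$ of all earlier triples. Fewer than $\mathfrak c$ points are excluded.
- For a triple $\tau$, choose $B$ so that the closure of $Y_{\tau,B}$ misses the fewer than $\mathfrak c$ points already in $W$.

This gives (2) and (3). q.e.d.

*Proof of Theorem 3.* Fix a finitely presented semigroup with undecidable word problem [9], and adjoin an identity to obtain a monoid $G$. Partition $\mathbb Q$ into dense sets $E$ and $A_g$ for $g\in G$. Put $A=\bigcup_g A_g$.

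For each generator $a$, apply Lemma 9 to all triples that are dense in a common interval and satisfy $X_0\subseteq A_g$, $X_1\subseteq A_{ga}$ and $X_2\subseteq E$ for some $g$. This gives a set $W_a$. Let $R_a(X,X')$ say:

> $X,X'\subseteq A$, and for some dense $Z\subseteq E$ there is no $W_a$-link for $(X,\,A\setminus X',\,Z)$.

For a nonempty word $w$, let $R_w$ be the composition of the relations of its letters. We claim that, for $X,X'\subseteq A$, $R_w(X,X')$ is equivalent to:

$(*)$ there is no $g$ such that $X\cap A_g$ and $A_{gw}\setminus X'$ are dense in a common interval.

First let $w=a$. If $(*)$ fails, Lemma 9(2) gives a link for every dense $Z\subseteq E$.

If $(*)$ holds, the countably many closed sets
$$N_g=\overline{X\cap A_g}\cap\overline{A_{ga}\setminus X'}$$
are nowhere dense. Choose a dense $Z\subseteq E$ meeting each of them in a finite set. Suppose there is a link. By Lemma 9(3), a portion of its closure lies in some $K_\tau$, where $\tau$ is a triple for some $g$. By Lemma 9(1), both $X\cap A_g$ and $A_{ga}\setminus X'$ are dense in this portion, so the portion lies in $N_g$. But $Z$ is dense in it too, a contradiction.

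Next we pass from $w$ to $wa$. Suppose $R_w(X,X')$ and $R_a(X',X'')$. If $X\cap A_g$ is dense in an interval, then so is $X'\cap A_{gw}$, and therefore $A_{gwa}\setminus X''$ is nowhere dense there.

Conversely, suppose that $(*)$ holds for $wa$ and the pair $(X,X'')$. Let $U_g$ be the interior of $\overline{X\cap A_g}$, and put
$$X'=\bigcup_g\,(A_{gw}\cap U_g).$$
Then $R_w(X,X')$ holds. Any interval in which $X'\cap A_h$ is dense meets some $U_g$ with $gw=h$. So $A_{ha}\setminus X''$ is not dense in that interval, and $R_a(X',X'')$ holds. The claim follows.

Thus $R_w$ depends only on the value of $w$ in $G$. If $u\ne v$ in $G$, the pair $(A_1,A_u)$ satisfies $R_u$ but not $R_v$.

Now identify $\mathbb Q$ with a set $D\subseteq\mathbb R$ of the same order type, all of whose subsets lie in $\mathcal J$. Represent an irrational by the supremum of the elements of $D$ corresponding to smaller rationals. Density, one-sided limits and avoidance of $W_a$ become first-order conditions on intervals with endpoints in $D$. So each $R_w$ is expressed by a formula with quantifiers over instants and $\mathcal J$.

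For nonempty words $u,v$ consider the sentence
$$\exists D\,\exists A\,\exists E\,\exists(W_a)_a\ \Big(\bigwedge_{(l,r)}\forall X\,\forall X'\,(R_l\leftrightarrow R_r)\ \wedge\ \exists X\,\exists X'\,(R_u\wedge\neg R_v)\Big).$$
Here $(l,r)$ runs over the defining relations, and the inner set quantifiers range over $\mathcal J$.

If $u\neq v$ in $G$, our construction makes the sentence true. Conversely, for any witnesses, $w\mapsto R_w$ is a homomorphism from words to binary relations on $\mathcal J$. It respects the defining relations and separates $u$ from $v$, so $u\ne v$ in $G$. q.e.d.

### A.7 Action theories

*Proof of Theorem 4.* 1. Represent states by tuples of set variables. The candidate relation $\mathrm{Cand}$ and the comparison of changes need only light quantifiers. Translate $[a(\bar z)]\psi$ at $w$ as
$$\forall w'\,\Big(\neg\mathrm{Cand}(w,w')\ \vee\ \exists w''\,\big(\mathrm{Cand}(w,w'')\wedge\Delta(w,w'')\subsetneq\Delta(w,w')\big)\ \vee\ \psi(w')\Big).$$
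Translate $\Box$ as a universal quantifier over states. In the translation of a box formula, no heavy $\forall$ lies in the scope of a heavy $\exists$. So non-validity is an EA-sentence, and Theorem 2 applies.

The set of tuples $\bar t$ for which the formula holds in all states is invariant under order automorphisms of $\mathbb R$. It is therefore a union of order types of tuples. There are finitely many of these, and each can be tested.

2. When $\mathcal J$ contains all sets, each $R_w$ above has the heavy prefix $\exists^*\forall^*$ followed by a first-order formula. Negating the sentences of Section A.6 therefore shows that truth is undecidable for sentences
$$\forall\bar W\,\exists\bar X\,\forall\bar Y\,\exists\bar Z\,\varphi$$
with $\varphi$ first-order and $\bar Z$ nonempty.

Take fluents $\bar W,\bar X,\bar X',\bar Y,\bar Y',\bar Z,\bar Z'$ and a trivial static law. Let $\alpha$ say that all fluents other than $\bar W$ are empty. Let $c(\bar X,\bar X')$ say that each $X_i'$ is the complement of $X_i$.

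Give $a$ the result $c(\bar X,\bar X')$. Its successors at an $\alpha$-state choose $\bar X$ arbitrarily, set $\bar X'$ accordingly, and change nothing else.

Give $b$ laws that preserve $\bar W,\bar X,\bar X'$, together with the result
$$c(\bar Y,\bar Y')\wedge\Big(\big(c(\bar Z,\bar Z')\wedge\varphi\big)\ \vee\ \text{all of }\bar Z,\bar Z'\text{ equal }\mathbb R\Big).$$
Candidates with different $\bar Y$ have incomparable changes. For a fixed $\bar Y$, the candidate satisfying the last disjunct is minimal exactly when no $\bar Z$ satisfies $\varphi$.

Hence $\alpha\to\langle a\rangle[b]\,c(\bar Z,\bar Z')$ is valid if and only if the given sentence is true. q.e.d.
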